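# A Threshold at Three Inner Iterations in the Worst-Case Communication Complexity of Distributed Proximal LBFGS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of communication rounds that the distributed proximal LBFGS method of Lee, Lim, and Wright needs on convex problems. Their $O(1/\epsilon)$ bound depends on the radius of the initial level set, whereas the bound for proximal gradient depends only on the initial distance to a solution. We show that this difference cannot be removed.

Let $m$ be the memory, $S$ the fixed number of inner SpaRSA iterations, and $\kappa=L/\delta$ the ratio of the Lipschitz constant to the safeguard threshold. Let $E$ be the exponent of $1/\epsilon$ in the worst-case number of rounds, over all dimensions, when the initial distance and objective gap are bounded. We use the standard LBFGS scaling, the initial matrix $LI$, and an Armijo constant of at most $1/4$. Then $E\le1$ for $S=1$, and $E=O(\sqrt{m\kappa})$ for $S=2$. For all $S\ge3$, $m\ge3$, and sufficiently large $\kappa$, the exponent lies between constant multiples of $(\kappa/8)^{m/2}$ and $m\kappa^{m/2}$. The lower bound needs no regularizer, and all its matrices are generated by the algorithm itself.

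## 1 Introduction

This paper concerns the regularized problem
$$\min_{w\in\mathbb R^d}\ F(w):=f(w)+g(w),\tag{1}$$
in which $f$ is convex with $L$-Lipschitz gradient, $g$ is proper, closed, and convex, and a minimizer exists. The data defining $f$ are spread over several machines, so each gradient costs one round of $O(d)$ communication.

Lee, Lim, and Wright [10] proposed the method DPLBFGS for this setting. It builds an LBFGS model of $f$ and applies $S$ iterations of SpaRSA [18] to the model plus $g$. Inner iterations are cheap to communicate, so they are spent in order to save gradients. For convex problems, Theorem 3.3 of [10] bounds the number of rounds by $O(1/\epsilon)$, with a constant that improves as $S$ grows. That constant involves the radius $R_0$ of the initial level set. Proximal gradient, the main competitor in [10], needs only $O(LD^2/\epsilon)$ rounds [3], where $D$ is the initial distance to the solution set.

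We ask whether $R_0$ can be replaced by $D$. The answer changes abruptly at the third inner iteration. With memory $m$, safeguard threshold $\delta$, and $\kappa=L/\delta$, the dimension-free complexity has the following exponents.

| Inner iterations | Exponent of $1/\epsilon$ |
|---|---|
| $S=1$ | at most $1$ |
| $S=2$ | $O(\sqrt{m\kappa})$, and $O(1)$ when $g=0$ |
| $S\ge3$, or exact solution | between $\Omega((\kappa/8)^{m/2})$ and $O(m\kappa^{m/2})$ |

Our main result is the lower bound in the last row. It holds for the algorithm as specified in Section 2, with $m\ge3$, large $\kappa$, and Armijo constant at most $1/4$. For each fixed such $m$, the exponent is therefore of exact order $\kappa^{m/2}$.

The difficulty is that the matrices cannot be chosen freely. They come from gradient differences of the function being minimized, and a few first-order iterations must then exploit their poor conditioning. Three observations make this possible.

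1. Suitable update pairs keep the LBFGS matrix a rank-two modification of the identity, while each pair in memory shrinks its smallest eigenvalue by a factor of order $\kappa$.
2. For suitable gradients, SpaRSA solves the subproblem exactly in three iterations, however small that eigenvalue is.
3. The safeguard rejects the pairs that would repair the matrix.

The iterates then travel far from the solution while the objective barely decreases.

Section 2 specifies the algorithm and Section 3 states the results. Section 4 reviews earlier work, Section 5 builds the slow instance, and Section 6 discusses its scope. Proofs are in the appendix.

### Notation

- $\|\cdot\|$ is the Euclidean or spectral norm, $\|p\|_H^2=p^THp$, and $\hat p=p/\|p\|$.
- $w^*$ is a minimizer nearest to $w_0$, $D=\|w_0-w^*\|$, and $G_t=F(w_t)-F(w^*)$.
- $\kappa=L/\delta$, and we assume $\kappa\ge1$.

## 2 Algorithm

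The parameters are integers $m,S\ge1$ and reals $\delta>0$, $\beta>1$, and $\sigma_0,\sigma_1,\theta\in(0,1)$.

### 2.1 Constructing $H$

Iteration $t$ produces the pair $s=w_{t+1}-w_t$, $y=\nabla f(w_{t+1})-\nabla f(w_t)$. The pair is accepted if
$$s^Ty\ge\delta\|s\|^2.\tag{2}$$
The memory holds the last $m$ accepted pairs. While it is empty, [10] uses a positive multiple of the identity, and we take $H=LI$. Otherwise, $H^{-1}$ is obtained from $\gamma^{-1}I$ by applying
$$M\mapsto V^TMV+\frac{ss^T}{s^Ty},\qquad V=I-\frac{ys^T}{s^Ty},\tag{3}$$
for each stored pair, oldest first.

Here $\gamma=y^Ty/s^Ty$ for the newest stored pair. This is the standard scaling, used in the extended version [11]. Equation (6b) of [10] prints $s^Ts/s^Ty$ instead; see the end of Section 5.

### 2.2 Solving the Subproblem

At the current point $w$, put
$$\Delta(p)=\nabla f(w)^Tp+g(w+p)-g(w),\qquad Q(p)=\Delta(p)+\tfrac12\|p\|_H^2 .$$
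While the memory is empty, $Q$ is minimized exactly. Otherwise, SpaRSA starts at $p^{(0)}=0$ and computes
$$p^{(i+1)}=\arg\min_p\ (\nabla f(w)+Hp^{(i)})^Tp+\tfrac{\psi_i}2\|p-p^{(i)}\|^2+g(w+p).$$
The first trial value of $\psi_0$ is $\gamma$. For $i\ge1$, the first trial value of $\psi_i$ is the Rayleigh quotient of $H$ at $p^{(i)}-p^{(i-1)}$. The trial value is multiplied by $\beta$ until
$$Q(p^{(i+1)})\le Q(p^{(i)})-\tfrac{\sigma_0\psi_i}2\|p^{(i+1)}-p^{(i)}\|^2.\tag{4}$$
The output is $p=p^{(S)}$, or the exact minimizer if that is reached earlier. We write $S=\infty$ for exact minimization.

### 2.3 Line Search

The next iterate is $w+\alpha p$, where $\alpha$ is the largest number in $\{1,\theta,\theta^2,\dots\}$ with
$$F(w+\alpha p)\le F(w)+\sigma_1\alpha\Delta(p).\tag{5}$$

### 2.4 Communication Cost

A main iteration uses one or two rounds of $O(d)$ communication, so we count main iterations. Any $f$ fits the format of [10]: give each of $K$ machines the data matrix $I$ and the loss $f/K$.

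## 3 Communication Complexity

We first record an explicit form of the usual eigenvalue bounds.

**Lemma 3.1.** *Suppose the stored pairs satisfy (2) and $\|y\|^2\le Ls^Ty$, as they do for (1). Then $\delta\le\gamma\le L$ and $c_2I\preceq H\preceq c_1I$, where*
$$c_1=(m+1)L,\qquad c_2=\frac{L}{(m+1)\kappa^m}.$$

In [10], $c_1$ and $c_2$ enter only the constant of the convergence rate. Once $R_0$ is replaced by $D$, their ratio enters the exponent.

**Theorem 3.2.** *There are an absolute constant $C_0$ and a number $\kappa_0$, depending only on $\beta$ and $\sigma_0$, with the following property. Let $m\ge3$, $3\le S\le\infty$, $\sigma_1\le1/4$, $\kappa\ge\kappa_0$, and $d\ge4$. Then there is an instance of (1) on $\mathbb R^d$ with $g=0$, bounded level sets, and a unique minimizer, such that $0<LD^2\le C_0\kappa^{2m}G_0$ and*
$$G_t\ \ge\ \tfrac34\,G_0\,t^{-C_0(8/\kappa)^{m/2}}\qquad\text{for all }1\le t\le2^d.$$

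On this instance, gradient descent halves the gap within $O(\kappa^{2m})$ iterations, whatever the dimension. DPLBFGS needs at least
$$\min\Big\{2^d,\ (3/2)^{(\kappa/8)^{m/2}/C_0}\Big\}$$
iterations. In high dimension, this is doubly exponential in the memory.

To state how sharp this is, fix $L$ and the parameters of the algorithm. Let $\mathcal N(\epsilon)$ be the least $t$ such that $G_t\le\epsilon$ on every instance of (1), in every dimension, with $D\le1$ and $G_0\le L$. Define
$$E=\limsup_{\epsilon\downarrow0}\frac{\ln\mathcal N(\epsilon)}{\ln(1/\epsilon)}.$$

**Theorem 3.3.** *There is a constant $C$, depending only on $\beta,\sigma_0,\sigma_1$, for which the following hold.*

- *If $S=1$, then $\mathcal N(\epsilon)=O(1/\epsilon)$.*
- *If $S=2$, then $E\le C\sqrt{m\kappa}$. On the subclass with $g=0$, the exponent is at most $C$.*
- *For every $S\le\infty$, we have $E\le Cm\kappa^{m/2}$.*
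- *If $S\ge3$, $m\ge3$, $\sigma_1\le1/4$, and $\kappa\ge\kappa_0$, then $E\ge(\kappa/8)^{m/2}/C_0$, already on the subclass with $g=0$.*

## 4 Related Works

The closest results are the upper bounds of [10, 11], which rest on the framework of Lee and Wright [12]. Level-set assumptions also appear in the rate of Scheinberg and Tang [16], and in the recent $O(1/t)$ rate of Ding, Jin, Yang, and Zhou [9] for BFGS with a Wolfe line search. Bonettini et al. [5] avoid such assumptions by requiring summable variation of the metrics, a condition that may exclude quasi-Newton matrices [12]. Theorem 3.2 shows that safeguarded LBFGS needs some additional hypothesis to have a dimension-free $O(1/t)$ rate.

The test (2) is a fixed-threshold form of the cautious update of Li and Fukushima [13]. Bounds of the kind in Lemma 3.1 go back to Liu and Nocedal [14]. Our construction attains the order $\kappa^m$ of their ratio along an actual run, for fixed $m\ge3$.

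Earlier negative examples for quasi-Newton methods include failure on nonsmooth functions [1], failure of BFGS-type methods under Wolfe line searches [6, 8], and nonconvergence of DFP [15]. In our setting the objective is smooth and convex and its values do converge, so the question is the rate. We know of no earlier lower bound on that exponent in terms of the memory, or of an earlier threshold in the number of inner iterations.

Several tools are borrowed. Prescribing a run and then fitting a function to it is the approach of [6, 15], and our fitting conditions are those of Taylor, Hendrickx, and Glineur [17]. The spectral step is due to Barzilai and Borwein [2]. The case $S=1$ of Theorem 3.3 is a known quasi-Fejér argument [4], included for comparison. The other upper bounds couple a decreasing error with a growing distance bound, as DeVore and Temlyakov [7] did for greedy approximation.

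## 5 A Slow Instance

Throughout this section we assume the hypotheses of Theorem 3.2. Multiplying $f$, $L$, and $\delta$ by one positive number does not change the iterates. We may therefore take
$$\delta=\tau^2,\qquad L=1+\bar\tau,\qquad\bar\tau=\sqrt{1-\tau^2},$$
where $\tau$ is small because $\kappa$ is large. Set
$$T=\frac{\bar\tau}\tau,\quad B=\frac1{2\tau},\quad m_j=\min\{j,m\},\quad B_j=B^{m_j},$$
$$\Theta=10^4,\quad\Gamma=200\,\Theta,\quad\rho_j=\kappa^{-m}\Theta^{-j}.$$
Note that $4B^2\le\kappa\le8B^2$. In this section and its proofs, constants in $O(\cdot)$ and the required smallness of $\tau$ depend only on $\beta$ and $\sigma_0$. We work in the span of an orthonormal sequence $e_0,e_1,\dots$ and truncate at the end.

### 5.1 Chains of Update Pairs

Given orthonormal vectors $v,n$, a *link* with frame $(v,n)$ is a pair
$$s=\|s\|(\bar\tau v+\tau n)\ne0,\qquad y=\tau\|s\|\,n.$$
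It satisfies $y^Ty=s^Ty=\delta\|s\|^2$. Hence it passes (2) and gives $\gamma=1$.

We say that $M$ has *axis* $v$ and *tilt* $z$ if $\|v\|=1$, $z\perp v$, and
$$M=I+avv^T+zv^T+vz^T$$
for some scalar $a$. The identity has every axis, with tilt zero. This is why discarding an old pair will preserve the structure.

**Lemma 5.1.** *Let $M$ have axis $v$ and tilt $z$. Apply (3) with a link whose frame $(v^+,n^+)$ spans a plane containing $v$. Let $\Pi$ project onto the orthogonal complement of this plane, and put $\chi=Tv^Tn^+-v^Tv^+$. Then the result $M^+$ has axis $v^+$ and tilt $Tn^+-\chi\Pi z$. If $M\succeq\Lambda vv^T$, then $M^+\succeq\Lambda\chi^2v^+(v^+)^T$.*

### 5.2 The Run

We prescribe gradients $h_t$ and steps $s_t$. Points and values are then defined by $w_0=0$, $f_0=1$, and
$$w_{t+1}=w_t+s_t,\qquad f_{t+1}=f_t+\bar h_t^Ts_t,\qquad\bar h_t=\tfrac12(h_t+h_{t+1}).\tag{6}$$
The iterations are grouped into stages, and stage $j$ creates link $j+1$. Let $H_j$ be the LBFGS matrix built from the last $m_j$ of the links $1,\dots,j$. Let $\phi_j$ be the value $f_t$ at the first iteration of stage $j$, and put $\lambda_j=\phi_j/\rho_j$.

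**Stage 0.** Take any link $(s,y)$ as link 1. On its plane, $H_1$ has trace $2$ and determinant $\tau^2$, so its eigenvalues there are $L$ and $\mu_1=1-\bar\tau$. Place the link so that the corresponding eigenvectors are $e_0$ and $e_1$, with $s^Te_1>0$. Then $y-Ls=(H_1-LI)s$ is a negative multiple of $e_1$. Scale the link so that this vector is $-\rho_0e_1$.

The stage has a *store* iteration with gradient $-Ls$ and step $p_0^{\rm st}=s$. It is followed by an *exit* iteration with gradient $-\rho_0e_1$ and step $p_0^{\rm ex}=\rho_0e_1/\mu_1$. Put $v_1=e_1$ and $\xi_0=-e_1$.

**Stage $j\ge1$.** On $e_0^\perp$, the matrix $H_j^{-1}$ will have axis $v_j$ and some tilt $z_j$. Let $\mu_j$ be the smallest eigenvalue of $H_j$, with unit eigenvector $u_j$ signed so that $u_j^Tv_j>0$. Put $\xi_1=e_2$ and $\xi_2=e_3$. For $j\ge3$, let $n_j'$ be the projection of $n_j$ onto $z_j^\perp$, and put
$$\xi_j=\tfrac1{20}n_j'+\sqrt{1-\|n_j'\|^2/400}\ e_{j+1}.$$
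The stage consists of the following iterations, in order.

| Kind | Count | Matrix | Gradient | Step |
|---|---|---|---|---|
| drift | $N_j$ | $H_j$ | $h_j^{\rm dr}=\rho_j(\xi_j-B_j\mu_ju_j)$ | $p_j^{\rm dr}=\rho_j(B_ju_j-\xi_j)$ |
| store | $1$ | $H_j$ | $h_j^{\rm st}=\rho_j(\xi_j-\mu_ju_j)$ | $p_j^{\rm st}=\rho_j(u_j-\xi_j)$ |
| exit | $1$ | $H_{j+1}$ | $h_j^{\rm ex}=h_j^{\rm st}+\sqrt2\,\tau\rho_jn_{j+1}$ | $p_j^{\rm ex}$, the solver's output |

Here $(v_{j+1},n_{j+1})$ is the orthonormal basis of $\operatorname{span}\{v_j,p_j^{\rm st}\}$ with
$$\hat p_j^{\rm st}=\bar\tau v_{j+1}+\tau n_{j+1},\qquad n_{j+1}^Tv_j>0.$$
Thus the store iteration produces a link with this frame. Finally, $N_j$ is the least positive integer for which the drift length $\ell_j=N_j\|p_j^{\rm dr}\|$ is at least $\Gamma\lambda_j$.

A drift step is almost orthogonal to the gradient, so it carries the iterate far at little gain. The small component of $\xi_j$ along $n_j'$ makes the new gradient point partly along the previous drift. This allows the minimizer to stay near $w_0$.

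### 5.3 Properties of the Run

Put $W_j=\operatorname{span}\{v_i:\max\{1,j-m\}\le i\le j\}$. The first lemma also shows that the construction is well defined.

**Lemma 5.2.** *For every $j\ge1$, the following hold.*

1. *The space $e_0^\perp$ is invariant under $H_j$. On it, $H_j^{-1}$ has axis $v_j$ and tilt $z_j\in W_j\subseteq\operatorname{span}\{e_1,\dots,e_j\}$. Moreover, $H_j^{-1}\succeq B_j^2v_jv_j^T$.*
2. *We have $\mu_j\le v_j^TH_jv_j\le B_j^{-2}$ and $\mu_j<\delta$. All other eigenvalues lie in $[1,m_j+1]$. Also $u_j\in W_j$ and $\|u_j-v_j\|\le\sqrt2/B_j$.*
3. *The unit vector $\xi_j$ is orthogonal to $u_j$ and $v_j$, and $H_j\xi_j=\xi_j$. For $j\ge3$, $\|n_j'-n_j\|\le B^{2-m_j}$.*
4. *We have $v_{j+1}=(v_j-\xi_j)/\sqrt2+O(\tau)$ and $n_{j+1}=(v_j+\xi_j)/\sqrt2+O(\tau)$.*

Next, the algorithm follows the prescribed run.

**Lemma 5.3.** *For every $j\ge0$, each gradient of stage $j$ is within $2\tau\rho_j$ of $\rho_j\xi_j$, and the subproblem solver returns the prescribed steps. Both $\hat p_j^{\rm st}$ and $\hat p_j^{\rm ex}$ equal $v_{j+1}+O(\tau)$, and*
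$$\rho_j/\tau^2\le\|p_j^{\rm ex}\|\le3\rho_j/c_2.$$
*Test (2) accepts exactly the pairs from store iterations. For all $t$, $f_{t+1}-f_t\le h_t^Ts_t/4<0$.*

The drifts grow geometrically, while the values hardly change.

**Lemma 5.4.** *We have $\phi_1\ge1-2B^{-m}$ and, for $j\ge1$,*
$$\phi_{j+1}\ge(1-5\Gamma/B_j)\phi_j\ge\phi_j/2,\qquad\Gamma\lambda_j\le\ell_j\le2\Gamma\lambda_j,\qquad N_j\ge\Gamma\Theta^j.$$
*The store and exit steps of stage $j$ have total length at most $\Theta^{-j}\lambda_j$. Those of all stages together have total length at most $\lambda_0$.*

Every drift direction remains a descent direction for all gradients of earlier stages.

**Lemma 5.5.** *If $h$ is a gradient of stage $i$ and $j>i$, then $-h^T\hat p_j^{\rm dr}\ge3^{i-j}\rho_i$.*

Finally, add one more data point, indexed by $*$:
$$w_*=-\frac6{\rho_2}(\xi_0+\xi_1+\xi_2),\qquad h_*=0,\qquad f_*=0.$$

**Lemma 5.6.** *For all indices $t,t'$, including $*$,*
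$$\mathcal D(t,t'):=f_{t'}-f_t-h_t^T(w_{t'}-w_t)\ \ge\ \frac{\|h_t-h_{t'}\|^2}{2L}.\tag{7}$$
*The inequality is strict when $t=*$ and $t'\ne*$.*

These conditions say that the data come from a convex function with $L$-Lipschitz gradient. Theorem 3.2 then follows by counting iterations.

If this function is multiplied by $1/\tau$, every stored pair has $\|y\|=\|s\|$, and the two formulas for $\gamma$ in Section 2.1 coincide. Theorem 3.2 therefore also holds for the formula printed in [10], provided $\delta$ is small and $L=(1+\sqrt{1-\delta^2})/\delta$.

## 6 Conclusions

The level-set radius in the convex guarantee for DPLBFGS cannot be replaced by the initial distance. For fixed $m\ge3$ and large $\kappa$, a third SpaRSA iteration raises the worst-case exponent on smooth problems from a constant to order $\kappa^{m/2}$. Further inner iterations do not lower this order.

These are worst-case statements over all dimensions, and our constants are large. They do not conflict with the experiments of [10], where the $\ell_1$ term controls the level set. They concern a fixed $S$, as does Theorem 3.3 of [10]. We have not proved a lower bound for the adaptive stopping rule used in those experiments, for $m\le2$, or for $S=2$.

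## A Proofs

### Proof of Lemma 3.1

For each stored pair, $\gamma_i=y_i^Ty_i/s_i^Ty_i$ lies in $[\delta,L]$. In terms of $H$, an update subtracts a positive semidefinite matrix and adds $y_iy_i^T/s_i^Ty_i$, whose norm is $\gamma_i$. This gives $c_1$.

The projection $V_i$ in (3) satisfies
$$\|V_i\|^2\le\frac{\|s_i\|^2\|y_i\|^2}{(s_i^Ty_i)^2}\le\frac{\gamma_i}\delta\le\kappa.$$
Expanding (3) writes $H^{-1}$ as a sum of at most $m+1$ terms. Each has norm at most $\kappa^{m-1}/\delta$. For the term coming from $\gamma^{-1}I$, this uses $\|V\|^2/\gamma\le1/\delta$ for the newest pair. This gives $c_2$. ∎

### Proof of Lemma 5.1

Put $x=n^++Tv^+$. Then $V=I-n^+x^T$ and $ss^T/s^Ty=xx^T$. Direct expansion gives
$$V^TV+xx^T=I+2T^2v^+(v^+)^T+T\big(n^+(v^+)^T+v^+(n^+)^T\big).$$
Also $V^Tv=-\chi v^+$, and $V^Tz-\Pi z$ is a multiple of $v^+$. Substituting these into (3) gives the axis and tilt. The last claim follows from $M^+\succeq V^TMV$. ∎

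### Proof of Lemma 5.2

We use induction on $j$. By item 4 for smaller indices, each of the links $2,\dots,j$ has $\chi=(1/\sqrt2+O(\tau))/\tau$. Hence $0.9\chi\ge B$.

*Item 1.* These links lie in $\operatorname{span}\{e_1,\dots,e_j\}$, and $\gamma=1$ throughout.

If $j\le m$, then $H_j^{-1}$ arises from $H_1^{-1}$ by links $2,\dots,j$. On $e_0^\perp$, the matrix $H_1^{-1}$ has axis $v_1$ and tilt zero. It dominates $B^2v_1v_1^T$ because $\mu_1=\tau^2/(1+\bar\tau)$.

If $j>m$, then $H_j^{-1}$ arises by links $j-m+1,\dots,j$ from $I$, which has axis $v_{j-m}$ and dominates $v_{j-m}v_{j-m}^T$. In both cases, repeated use of Lemma 5.1 proves item 1.

*Item 2.* Evaluating $H_j^{-1}\succeq B_j^2v_jv_j^T$ at $H_jv_j$ gives $v_j^TH_jv_j\le B_j^{-2}$. Thus $\mu_j\le16\tau^4<\delta$ for $j\ge2$, and $\mu_1<\delta$ directly.

Within $e_0^\perp$, the quadratic form of $H_j^{-1}$ equals $\|x\|^2$ on the hyperplane $x\perp v_j$. So at most one eigenvalue of $H_j$ there is below $1$. The eigenvalue at $e_0$ is $L$ or $1$. The bound $m_j+1$ follows as in Lemma 3.1.

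The vector $u_j$ lies in the range of $H_j^{-1}-I$ on $e_0^\perp$, hence in $\operatorname{span}\{v_j,z_j\}$. Finally,
$$\|u_j-v_j\|^2\le2\big(1-(u_j^Tv_j)^2\big)\le2v_j^TH_jv_j\le2B_j^{-2}.$$

*Item 3.* By construction, $\xi_j$ is orthogonal to $v_j$ and $z_j$. This proves the first statements.

Now follow the tilt through the updates in item 1. The first link produces a tilt of norm $T$. Suppose that a later link $i+1$ acts on a tilt $z$. Then $z\perp v_i$ and $z\perp e_{i+1}$, so $|z^T\xi_i|\le\|z\|/20$. By item 4, $\|\Pi z\|\ge0.9\|z\|$, so the norm of the tilt grows by a factor of at least $B$.

At least $m_j-1$ links are applied, so $\|z_j\|\ge TB^{m_j-2}$. Since $n_j^Tz_j=T$, we get $\|n_j'-n_j\|=T/\|z_j\|\le B^{2-m_j}$.

*Item 4.* Items 2 and 3 give $\hat p_j^{\rm st}=(u_j-\xi_j)/\sqrt2=(v_j-\xi_j)/\sqrt2+O(\tau)$. The claim follows from the definition of the frame. Only $\|u_j-v_j\|\le\sqrt2/B$ is used here, so the constants do not grow with $j$. ∎

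### Proof of Lemma 5.3

The gradient estimate follows from the definitions and $\mu_j\le B_j^{-2}$. For $j\ge1$, the direction of the store step is given by its frame. For $j=0$, it follows from $\hat s^TH_1\hat s=\tau^2$. The very first step is the exact solution for $H=LI$.

Write $\mathcal R(x)=x^THx/\|x\|^2$ and $r_i=h+Hp^{(i)}$, where $h$ is the current gradient. With $g=0$, SpaRSA gives $r_{i+1}=r_i-Hr_i/\psi_i$. Test (4) reads $\mathcal R(r_i)\le(2-\sigma_0)\psi_i$, so it holds whenever $\psi_i\ge\mathcal R(r_i)$. The first trial values are $1,\mathcal R(r_0),\mathcal R(r_1),\dots$

*Drift and store steps for $j\ge1$, and the exit step of stage 0.* Here $r_0$ is a combination of an eigenvector for the eigenvalue $1$ and an eigenvector $u$ for an eigenvalue $\mu<1$. The three iterations run as follows.

- The value $\psi_0=1$ is accepted, and $r_1$ is a multiple of $u$.
- The value $\psi_1=\mathcal R(r_0)\ge\mu$ is accepted, and $r_2$ is a multiple of $u$.
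- Unless $r_2=0$ already, the value $\psi_2=\mathcal R(r_1)=\mu$ is accepted, and $r_3=0$.

The output is therefore $-H^{-1}h$, as prescribed.

*Exit steps for $j\ge1$.* By homogeneity, take $\rho_j=1$. Write $H,v,n$ for $H_{j+1},v_{j+1},n_{j+1}$, and decompose the exit gradient as $h=b_vv+b_nn+b_\perp$ with $b_\perp\perp v,n$. Lemma 5.2 gives
$$b_v=-1/\sqrt2+O(\tau),\qquad b_n=1/\sqrt2+O(\tau).$$
Since $h_j^{\rm st}=-p_j^{\rm st}+(1-\mu_j)u_j$, we also have $\|b_\perp\|\le\|u_j-v_j\|$.

Put $\omega=T\|Hv\|+\|b_\perp\|$. We claim that
$$\|H\|^3\omega=O(\tau^2).\tag{8}$$
If $j\ge2$, then $k=m_{j+1}\ge3$. Lemma 5.2 gives
$$\|H\|\le k+1,\qquad\|Hv\|\le\sqrt{k+1}\,B^{-k},\qquad\|b_\perp\|\le\sqrt2B^{1-k}.$$
These imply (8), uniformly in $k$. If $j=1$, then $u_1=v_1$, so $b_\perp=0$. Moreover, $H^{-1}v=(v^TH^{-1}v)v+Tn$ with $v^TH^{-1}v\ge B^4$. Thus $\|Hv\|\le(1+3T)/B^4$, and (8) holds again.

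The secant equation says $Hn=n-THv$. Hence $Hh=b_nn+O(\|H\|\omega)$ and $\mathcal R(r_0)=1/2+O(\tau)$. So $\psi_0=1$ is accepted, and
$$r_1=b_vv+O(\|H\|\omega),\qquad Hr_1=O(\|H\|^2\omega).$$
Next $\psi_1=\mathcal R(r_0)$ is accepted, and $r_2=b_vv+O(\|H\|^2\omega)$. By (8) and $\|v\|_H\le B^{-2}$, both $\mathcal R(r_1)$ and $\mathcal R(r_2)$ are $O(\tau^4)$. Therefore
$$\psi_2\le\max\{\mathcal R(r_1),\beta\mathcal R(r_2)\}=O(\tau^4).$$
By (4), the third iteration lowers $Q$ by at least $\sigma_0\|r_2\|^2/(2\psi_2)\ge c\tau^{-4}$, where $c>0$ depends only on $\beta,\sigma_0$. Later iterations do not increase $Q$. For every $S\ge3$, the output $p$ thus satisfies
$$-h^Tp\ge c\tau^{-4},\qquad\|p\|_H^2\le-2h^Tp\le3\|p\|.$$
It follows that $c\tau^{-4}/2\le\|p\|\le3/c_2$. The component of $p$ orthogonal to $u_{j+1}$ has squared norm at most $\|p\|_H^2$, so $\hat p=\pm v+O(\tau)$. The sign is positive because $h^Tp<0$.

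*The safeguard.* Store iterations produce links, which are accepted. Drift iterations have $y=0$, except for the last one in each stage. There,
$$s^Ty=\rho_j^2B_j(B_j-1)\mu_j<\mu_j\|s\|^2<\delta\|s\|^2.$$
At an exit with $j\ge1$, we have $\|y\|\le2\rho_j<\delta\|s\|$, because $\|s\|\ge c\rho_j\tau^{-4}/2$. At the exit of stage 0, $(h_1^{\rm dr})^Ts<0$, so $s^Ty<\rho_0\|s\|=\mu_1\|s\|^2$. All drift and exit pairs are therefore rejected.

*The decrease.* At drift and store iterations, substitution gives $h_t^Ts_t<0$ and $h_{t+1}^Ts_t<0$. At an exit, $h_t^T\hat s_t\le-0.7\rho_j$ and $\|h_{t+1}\|\le2\rho_j/\Theta$. In each case (6) gives the claim. ∎

### Proof of Lemma 5.4

Put $A=5(m+1)\kappa^m$. By Lemmas 3.1 and 5.3, $A\rho_j$ bounds the total length of the store and exit steps of stage $j$. It also bounds $\|p_j^{\rm dr}\|$. We have $A\rho_0^2\le B^{-m}$, because $\kappa\ge4B^2$.

Assume inductively that $\phi_j\ge2^{-j}$. Then
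$$A\rho_j\le B^{-m}\Theta^{-2j}/\rho_j\le B^{-m}\Theta^{-j}\lambda_j.$$
This gives the bounds on $\ell_j$, on $N_j$, and on the store and exit steps of stage $j$. Summing over stages gives $\sum_jA\rho_j\le2A\rho_0\le\lambda_0$.

The store and exit steps lower the value by at most $2\rho_j\cdot A\rho_j\le2B^{-m}\phi_j$. A drift step lowers it by an amount between
$$\rho_j^2\quad\text{and}\quad\rho_j^2(1+\mu_jB_j^2)\le2\rho_j^2.\tag{9}$$
Since $N_j\le2\Gamma\lambda_j/(B_j\rho_j)$, the whole drift lowers it by at most $4\Gamma\phi_j/B_j$. This proves the bounds on $\phi_{j+1}$ and closes the induction. ∎

### Proof of Lemma 5.5

Put $x_l=-h^Tv_l/\rho_i$. We prove by induction on $j>i$ that
$$x_j\ge2\cdot3^{i-j},\qquad|x_l|\le3^{j-l}x_j\quad(1\le l\le j).\tag{10}$$
For $j=i+1$, this holds because $x_{i+1}\ge2/3$ and all $|x_l|\le2$.

Assume (10), and let $b\in W_j$. Each $v_l$ lies in $\operatorname{span}\{e_1,\dots,e_l\}$ and has $|e_l^Tv_l|\ge1/2$. So the coefficient of $v_j$ in $b$ is at most $2\|b\|$ in absolute value, and removing that term leaves a vector of norm at most $3\|b\|$. Repeating this bounds the coefficient of $v_{j-k}$ by $2\cdot3^k\|b\|$. With (10), we obtain
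$$|h^Tb|\le3\cdot9^{m_j}\rho_ix_j\|b\|.$$
Apply this to $b=u_j-v_j$ and, when $j\ge3$, to $b=n_j'-n_j$. By Lemma 5.2, both results are $O(\tau)\rho_ix_j$, uniformly in $m$. The second uses $m_j\ge3$.

For $j\ge3$, the vector $n_j$ is a combination of $v_{j-1}$ and $v_j$ with coefficients $\sqrt2+O(\tau)$ and $-1+O(\tau)$. Hence $|h^Tn_j'|\le6\rho_ix_j$. Since $h\perp e_{j+1}$, for every $j>i$ we get
$$-h^Tu_j=(1+O(\tau))\rho_ix_j,\qquad|h^T\xi_j|\le0.3\,\rho_ix_j.\tag{11}$$
Now $v_{j+1}$ is a combination of $(u_j-\xi_j)/\sqrt2$ and $v_j$ with coefficients $1+O(\tau)$ and $O(\tau)$. Therefore
$$x_{j+1}\ge(0.7/\sqrt2-O(\tau))x_j\ge x_j/3,$$
which proves (10) for $j+1$. Finally, (11) gives $-h^T\hat p_j^{\rm dr}=(1+O(\tau))\rho_ix_j\ge3^{i-j}\rho_i$. ∎

### Proof of Lemma 5.6

For iterations $t<t'$, definition (6) gives
$$\mathcal D(t,t')=\sum_{k=t}^{t'-1}(\bar h_k-h_t)^Ts_k,\qquad\mathcal D(t',t)=\sum_{k=t}^{t'-1}(h_{t'}-\bar h_k)^Ts_k.\tag{12}$$

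**1. Both iterations in stage $j$.** Put $y'=h_j^{\rm st}-h_j^{\rm dr}=\rho_j(B_j-1)\mu_ju_j$ and $y=h_j^{\rm ex}-h_j^{\rm st}$. In stage 0, only $y$ occurs. We have
$$(y')^Tp_j^{\rm dr}\ge\|y'\|^2/\mu_j,\quad y^Tp_j^{\rm st}=\|y\|^2,\quad(y')^Tp_j^{\rm st}\ge0,\quad y^Tp_j^{\rm dr}\ge0.$$
The last inequality uses $\hat p_j^{\rm dr}=v_j+O(\tau)$ and item 4 of Lemma 5.2. So every term in (12) is nonnegative.

The difference $h_{t'}-h_t$ is $0$, $y'$, $y$, or $y+y'$. If it includes $y'$, each sum has a term of at least $\|y'\|^2/(2\mu_j)$. If it includes $y$, each sum has a separate term of at least $\|y\|^2/2$. Now (7) follows from $1+\mu_j\le L$ and
$$\|y+y'\|^2\le(1+\mu_j)\big(\|y\|^2+\|y'\|^2/\mu_j\big).$$

**2. Iteration $t$ in stage $i$, and $t'$ in stage $j>i$.** The right side of (7) is at most $2\rho_i^2$.

Let $p$ be the store or exit step of any stage $l$. Gradients $h$ of that stage have $h^T\hat p=-\rho_l(b+O(\tau))$, where $b=1$ if $l=0$ and $b=1/\sqrt2$ otherwise. Gradients of later stages have norm at most $2\rho_l/\Theta$. At an exit step, $\bar h_k$ is the mean of one gradient of each kind. Hence the exit step of stage $i$ contributes at least
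$$\rho_i\|p_i^{\rm ex}\|/4\ge\rho_i^2/(4\tau^2)\ge2\rho_i^2$$
to each sum in (12). It remains to show that the other terms have a nonnegative total.

*First sum.* The other terms of stage $i$ are nonnegative by part 1. In a stage $l>i$, Lemma 5.5 shows that each drift term is at least
$$(3^{i-l}\rho_i-2\rho_l)\|p_l^{\rm dr}\|\ge\tfrac12\,3^{-l}\rho_i\|p_l^{\rm dr}\|.$$
The store and exit terms of stage $l$ appear only after its complete drift. That drift contributes at least $\frac12\,3^{-l}\rho_i\Gamma\lambda_l$. By Lemma 5.4, those two terms contribute at least $-4\rho_i\Theta^{-l}\lambda_l$. So each stage has a nonnegative total.

*Second sum.* Write $h=h_{t'}$. Terms of stage $j$ are nonnegative by part 1. Store and exit terms of earlier stages are nonnegative by the estimates at the start of part 2. By (9), a drift term of stage $l<j$ is at least $h^Tp_l^{\rm dr}+\rho_l^2$.

If $j=1$, there are no such terms. If $j=2$, then $\xi_2\perp p_1^{\rm dr}$, so
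$$|h^Tp_1^{\rm dr}|\le2\tau\rho_2\cdot2B\rho_1\le\rho_1^2,$$
and the terms are nonnegative. If $j\ge3$, then
$$h^T\hat p_{j-1}^{\rm dr}=\rho_j\big(\xi_j^Tv_{j-1}+O(\tau)\big)=\rho_j\Big(\frac1{20\sqrt2}+O(\tau)\Big)\ge\frac{\rho_j}{40}.\tag{13}$$
Earlier drifts appear only together with the whole drift of stage $j-1$. Since $\lambda_{l+1}\ge\Theta\lambda_l/2$, Lemma 5.4 gives
$$\sum_{l\le j-2}\ell_l\le\frac{8\ell_{j-1}}\Theta\le\frac{\ell_{j-1}}{1000}.\tag{14}$$
They therefore contribute at least $-\rho_j\ell_{j-1}/500$, which (13) outweighs.

**3. The minimizer.** Let $t$ lie in stage $j$. Then $f_t\ge2^{-j-1}>\|h_t\|^2/(2L)$, which is the strict inequality for $\mathcal D(*,t)$. Since also $f_t\le\phi_j$, the inequality for $\mathcal D(t,*)$ will follow from
$$h_t^T(w_t-w_*)\ge2\phi_j.\tag{15}$$

Suppose $j\le2$. The vectors $\xi_0,\xi_1,\xi_2$ are orthonormal, so $h_t^T(w_0-w_*)\ge3$. The inequality $\mathcal D(t,0)\ge0$ gives $h_t^T(w_t-w_0)\ge-1$. Adding these proves (15).

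Suppose $j\ge3$, and split $w_t-w_*$ into three parts.

- The steps of stage $j$ before $t$ contribute at least $f_t-\phi_j\ge-\phi_j$, by part 1.
- The drift of stage $j-1$ contributes at least $\rho_j\ell_{j-1}/40$, by (13).
- The rest consists of the earlier drifts, the earlier store and exit steps, and $w_0-w_*$. Since $\|w_*\|\le11/\rho_2\le44\lambda_2$, Lemma 5.4 and (14) bound its length by $\ell_{j-1}/1000+45\lambda_2\le\ell_{j-1}/500$. It contributes at least $-\rho_j\ell_{j-1}/250$.

The total is at least $\rho_j\ell_{j-1}/50-\phi_j$. Since $\rho_j\ell_{j-1}\ge\Gamma\phi_{j-1}/\Theta\ge200\phi_j$, (15) follows. ∎

### Proof of Theorem 3.2

Keep the data with $t\le2^d$, together with the point $*$. Since $N_{d-2}>2^d$, these data lie in $\operatorname{span}\{e_0,\dots,e_{d-1}\}=\mathbb R^d$. Put $x_t=w_t-h_t/L$ and
$$a_t(x)=f_t-\frac{\|h_t\|^2}{2L}+h_t^T(x-x_t).$$
Inequality (7) says exactly that $a_t(x_{t'})\le a_{t'}(x_{t'})$. Its strict case says that $a_t(x_t)>0$ for $t\ne*$. So for small $\eta>0$, the convex function
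$$\Psi(x)=\max\big\{\eta\|x-w_*\|,\ \max_ta_t(x)\big\}$$
agrees with $a_t$ at $x_t$, and $h_t\in\partial\Psi(x_t)$. Define
$$f(w)=\min_x\ \Psi(x)+\tfrac L2\|w-x\|^2.$$
This Moreau envelope is convex and has an $L$-Lipschitz gradient. It has bounded level sets, and its unique minimizer is $w_*$, with value $0$. At $w_t$ the minimum is attained at $x_t$, so $f(w_t)=f_t$ and $\nabla f(w_t)=h_t$.

By Lemma 5.3 and $\sigma_1\le1/4$, the algorithm accepts every unit step and generates $w_1,\dots,w_{2^d}$. We have $G_0=1$ and $D\le11\Theta^2\kappa^m$, which gives the bound on $LD^2$.

Let $t\ge1$ lie in stage $j$. If $j\ge2$, then $t\ge N_{j-1}\ge\Theta^{j-1}$. Hence $j-1\le\ln t$ in all cases, and
$$\sum_{l=1}^jB_l^{-1}\le\frac2B+B^{-m}\ln t.$$
Using Lemma 5.4 and $1-x\ge e^{-2x}$ on $[0,1/2]$, we obtain
$$G_t\ge\phi_{j+1}\ge\exp\Big(-4B^{-m}-\frac{20\Gamma}B-10\Gamma B^{-m}\ln t\Big)\ge\tfrac34\,t^{-10\Gamma B^{-m}}.$$
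Since $B^2\ge\kappa/8$, the theorem follows. ∎

### Proof of Theorem 3.3

**Lower bound.** Replace the function of Theorem 3.2 by $f(Dw)/D^2$. This preserves $L$ and only rescales the iterates. The new instance has initial distance $1$, and its initial gap lies between $L/(C_0\kappa^{2m})$ and $L/2$. Since $d$ is arbitrary, the last claim follows.

**Preliminaries for the upper bounds.** An iteration with empty memory can be treated as one SpaRSA iteration with $\psi_0=L$, followed by zero steps. Test (4) holds whenever $\psi_i\ge c_1$. Hence $\delta\le\psi_0\le\beta c_1$.

Any $p$ with $Q(p)\le0$ satisfies $|\Delta(p)|\ge c_2\|p\|^2/2$. For $\alpha\in[0,1]$, we also have
$$F(w+\alpha p)-F(w)\le\alpha\Delta(p)+\alpha^2L\|p\|^2/2.$$
So (5) holds for $\alpha\le(1-\sigma_1)c_2/L$, and accepted step sizes are at least $\bar\alpha=\theta(1-\sigma_1)c_2/L$. It also follows that $|\Delta(p)|\le G_0/(\sigma_1\bar\alpha)$. Thus all such $p$ and $Q(p)$ are bounded uniformly over the instances considered.

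Write $G=F(w)-F(w^*)$. If $-\nabla f(w)-x\in\partial g(w+p)$, convexity of $f$ and $g$ gives
$$G+x^T(w+p-w^*)\le-\Delta(p).\tag{16}$$
Now let $p$ be the solver's output, and put $q=-Q(p)$ and $\Delta=\Delta(p)$, so that $q\le|\Delta|$. By (4), $\psi_0\|p^{(1)}\|^2\le2q/\sigma_0$. Apply (16) at $p^{(1)}$ with $x=\psi_0p^{(1)}$. For any $U\ge\|w-w^*\|$, this gives
$$G\le\Big(1+\frac{c_1}{\sigma_0\delta}\Big)q+U\sqrt{2\psi_0q/\sigma_0}.$$
Because $q$ is uniformly bounded, there is a constant $U_0\ge1$ such that the second term dominates whenever $U\ge U_0$. We also take $U_0$ to bound the norm of every inner iterate. Then
$$G/U\le\sqrt{8\psi_0q/\sigma_0}\qquad\text{if }U\ge\max\{U_0,\|w-w^*\|\}.\tag{17}$$
Together with (5), this yields $G_t-G_{t+1}\ge c'G_t^2/U^2$ for a constant $c'>0$ independent of the instance. While the gaps are positive, it follows that
$$1/G_{t+1}\ge1/G_t+c'/U^2.\tag{18}$$

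**The case $S=1$.** By (16) and (5),
$$\|w+\alpha p-w^*\|^2-\|w-w^*\|^2\le2\alpha p^T(w+p-w^*)\le\frac{2\alpha|\Delta|}\delta\le\frac{2(G_t-G_{t+1})}{\sigma_1\delta}.$$
Summing shows that the distances are uniformly bounded. So (18) holds with a constant $U$, and $\mathcal N(\epsilon)=O(1/\epsilon)$.

**A criterion for the other cases.** Put $U_{t+1}=U_t+\|w_{t+1}-w_t\|$, so that (17) holds with $U=U_t$. Suppose that every iteration satisfies
$$\|p\|\,G/U\le\nu|\Delta|.\tag{19}$$
Then (5) gives
$$\frac{U_{t+1}}{U_t}\le1+\frac\nu{\sigma_1}\Big(1-\frac{G_{t+1}}{G_t}\Big)\le\Big(\frac{G_t}{G_{t+1}}\Big)^{\nu/\sigma_1}.$$
While $G_t>\epsilon$, we thus have $U_t\le U_0(L/\epsilon)^{\nu/\sigma_1}$. By (18), $E\le1+2\nu/\sigma_1$. It remains to find $\nu$.

**General $S$.** Combining (17) with $\|p\|\le\sqrt{2|\Delta|/c_2}$ gives (19) with
$$\nu=4\sqrt{\frac{\beta c_1}{\sigma_0c_2}}=4\sqrt{\beta/\sigma_0}\,(m+1)\kappa^{m/2}.$$

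**The case $S=2$.** Put $b=p^{(2)}-p^{(1)}$. By (4),
$$\psi_0\|p^{(1)}\|^2+\psi_1\|b\|^2\le2q/\sigma_0.\tag{20}$$
With (17), this gives $\|p^{(1)}\|G/U\le4q/\sigma_0$. We now bound $\|b\|G/U$, assuming $b\ne0$.

The value $\psi_1$ is at least the Rayleigh quotient of $H$ at $p^{(1)}$. Hence $\|Hp^{(1)}\|\le\sqrt{c_1\psi_1}\,\|p^{(1)}\|$. Applying (16) with $x=\psi_1b+Hp^{(1)}$ gives
$$G\le|\Delta|+2U\big(\psi_1\|b\|+\sqrt{c_1\psi_1}\,\|p^{(1)}\|\big).$$
Multiply by $\|b\|/U\le2$, and use (20) and $\psi_0\ge\delta$:
$$\|b\|G/U\le2|\Delta|+\big(4+2\sqrt{c_1/\delta}\big)q/\sigma_0.$$
Thus (19) holds with $\nu=O(\sqrt{m\kappa})$.

Finally, let $g=0$. If $\psi_1\ge\psi_0/2$, then (17) and (20) give $\|b\|G/U\le6q/\sigma_0$. Otherwise, the Rayleigh quotient at $r_0=\nabla f(w)$ is below $\psi_0/2$. Then $r_1=r_0-Hr_0/\psi_0$ satisfies $r_0^Tr_1\ge\|r_0\|^2/2$, so
$$G/U\le\|r_0\|\le2\|r_1\|=2\psi_1\|b\|.$$
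By (20), $\|b\|G/U\le4q/\sigma_0$. In both cases, (19) holds with $\nu=10/\sigma_0$. ∎
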